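# Closed Laws for the Late-Time Dynamics of On-Line Learning with Restricted Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider on-line learning by a single-layer network with $N$ inputs from $p=\alpha N$ Gaussian examples that are reused indefinitely. The learning rule is bounded and piecewise Lipschitz, and the weight decay is positive. We prove that for $N\to\infty$ the distribution of field histories obeys an explicit closed law around a typical time of any long time window, however late. The initial weights need only have bounded norm and may depend on the examples, so stationary states are included. We assume that the mean square update stays bounded away from zero, which is automatic for many rules. We need no convexity, small learning rate or large $\alpha$. The law determines the macroscopic future from the macroscopic past. It splits each field into a frozen part, a Gaussian part and a self-interaction, but it does not select the frozen part.

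**Contents**

1. Introduction
2. From the Learning Rule to Averages over Examples
3. Laws for the Distribution of Histories
4. Calculation of the Green's Function
5. Consequences and Tests
6. Discussion

## 1 Introduction

The statistical mechanics of on-line learning aims to replace the stochastic evolution of $N$ weights by closed laws for macroscopic observables. When every example is new, a few overlaps suffice (Biehl and Schwarze 1995, Saad and Solla 1995). Coolen and Saad (1998) took up the case of a fixed training set of size $p=\alpha N$. They added the joint distribution $P[x,y]$ of student and teacher fields to the overlaps $Q$ and $R$, reduced the problem to one Green's function, and evaluated it by dynamical replica theory. Their calculation assumes that $\{Q,R,P\}$ obey closed equations, as does its later refinement (Coolen and Saad 2000).

Heimel and Coolen (2001) dispensed with that assumption in a generating functional calculation with two-time observables. Dynamical mean-field theories of this kind have since been proved for gradient flow (Celentano et al 2021), for batches of size proportional to $N$ (Gerbelot et al 2024), and for on-line learning with twice differentiable rules (Fan and Wang 2026). The last of these is the closest rigorous predecessor of our work. These derivations share two restrictions:

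- *Time stays bounded while $N\to\infty$.* The error estimates grow at least exponentially with time, so they say nothing about the stationary state of a large finite network.
- *The initial weights are independent of the examples.* The theory therefore cannot be restarted from a trained network.

Long times have been studied when additional structure is available: a linear rule (Paquette et al 2021), Langevin dynamics with a log-Sobolev inequality (Fan et al 2025), and gradient descent with $\alpha\to\infty$ (Han 2025) or near a strongly convex minimum (Bosch 2026). General on-line learning has no such structure. It lacks detailed balance, and nearby trajectories may separate exponentially. Heimel and Coolen (2001) and Mignacco and Urbani (2022) study stationary states by sending time to infinity in finite-time equations. Fan and Wang (2026) leave the long-time behaviour open.

In this paper we remove both restrictions for single-layer networks with Gaussian inputs, positive weight decay and a bounded piecewise Lipschitz rule. We replace $P[x,y]$ by the distribution of the *histories* of individual examples, and we express the Green's function exactly in terms of it. Provided the mean square update stays bounded away from zero, the resulting closed law holds at a typical time of any long window. In particular it holds in stationary states, where $t\to\infty$ is taken before $N\to\infty$. To our knowledge this is the first such result for non-convex on-line learning at arbitrary $\alpha$ and learning rate. The proof also gives the same law at bounded times. In that regime Fan and Wang are more general in other respects, since they allow non-Gaussian inputs, several hidden units and unbounded rules.

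The main new step is an information bound. To follow a trajectory for a time $T$ one must know its starting point to precision $e^{-CT}$, which takes of order $NT$ digits. We show that in a late state these digits carry only $N\,o(T)$ information about the training set. Violating the closed law throughout a time $T$ would require information of order $NT$.

The other tools are borrowed. Empirical measures on histories go back to Ben Arous and Guionnet (1995). We discretize time as Celentano et al (2021) and Fan and Wang (2026) do, and we use the Gaussian conditioning of Bolthausen (2014) and Bayati and Montanari (2011). Paying for dependence on the data with information is the idea of Russo and Zou (2016) and Xu and Raginsky (2017). Spreading an entropy cost over a long time is in the spirit of Guo et al (1988).

Section 2 defines the process and gives two basic estimates. Section 3 derives laws that are not yet closed and states the closure theorem, which is proved in section 4. In section 5 we show that the closed law is deterministic, find the structure of its late solutions, identify rules to which it applies unconditionally, and test it on Hebbian learning.

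## 2 From the Learning Rule to Averages over Examples

### 2.1 Definitions

The training set consists of $p=\alpha N$ independent standard Gaussian vectors $\xi^\mu\in\mathbb R^N$, which form the rows of a matrix $\Xi$. The teacher is a deterministic unit vector $B$ and the student is $J_t$. Their fields are the vectors $y=\Xi B$ and $x_t=\Xi J_t$ in $\mathbb R^p$. Products and functions of such vectors are taken componentwise, and we write
$$\langle f\rangle=\frac1p\sum_\mu f^\mu,\qquad \|f\|^2=\langle f^2\rangle .$$
For weight vectors, $|\cdot|$ is the Euclidean norm.

Each example has an independent Poisson clock $K^\mu$ of rate $1/\alpha$ and is presented whenever its clock rings. With learning rate $\eta>0$ and weight decay $\gamma\ge0$,
$$dJ_t=-\gamma J_t\,dt+\frac1N\sum_\mu \xi^\mu F^\mu_t\,dK^\mu_t,\qquad F_t=\eta\,\mathcal G[x_{t-},y].\tag{2.1}$$
For $\gamma=0$ this is the continuous-time on-line process of Coolen and Saad (1998), except that their inputs are binary.

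Throughout, $\mathcal G$ is *bounded and piecewise Lipschitz* in the following sense. The plane is divided into Borel cells $1,\dots,q$ whose boundaries lie in finitely many straight lines. On cell $j$ the rule equals a function $\mathcal G_j$ that is bounded and Lipschitz on the whole plane. The Hebb and Perceptron rules are of this type.

Let $J_{\rm in}$ be the initial weight vector. The embedding strengths $a_t\in\mathbb R^p$ start from zero and satisfy
$$da_t=-\gamma a_t\,dt+F_t\,dK_t,\tag{2.2}$$
so that $J_t=e^{-\gamma t}J_{\rm in}+\Xi^\top a_t/N$.

### 2.2 Early and Late Observation

We fix $\alpha,\eta,\gamma,\mathcal G$ and let $N\to\infty$ in one of two regimes.

**Early regime.** Here $\gamma\ge0$ and $J_{\rm in}$ is deterministic, with $|J_{\rm in}|^2\to Q_0$, $J_{\rm in}\cdot B\to R_0$ and $Q_0>R_0^2$. Time ranges over $[0,\infty)$.

**Late regime.** Here $\gamma>0$. The vector $J_{\rm in}$ may depend on $\Xi$ in any way, provided that $|J_{\rm in}|$ is bounded in probability and the clocks are independent of $(\Xi,J_{\rm in})$. We take any deterministic intervals in $[0,\infty)$ whose lengths tend to infinity with $N$. We draw $\tau_N$ uniformly from the $N$th interval, independently of everything else, and move the origin of time to $\tau_N$. Paths are extended as constants before the start of learning, so time ranges over $\mathbb R$.

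The intervals may lie arbitrarily far out, for instance at times of order $e^{N^2}$.

Stationary states are a special case of the late regime. Suppose that, given $\Xi$, the vector $J_{\rm in}$ is drawn from an invariant law of (2.1). Letting $t\to\infty$ in the formula after (2.2) shows that $|J_{\rm in}|$ is bounded in probability. The random shift is then immaterial.

Constants $C$ may depend on $\alpha,\eta,\gamma,\mathcal G,Q_0,R_0$, and on the lower bound $c$ introduced below. They do not depend on the other parameters of the proofs unless we say so. We write $o(1)$ for terms that vanish in probability as $N\to\infty$, uniformly on bounded time intervals.

### 2.3 Elimination of Fluctuations

Put $\mathsf M=\Xi\Xi^\top/N$ and $\mathsf H=\mathsf M-1$.

**Lemma 1.** *We have $\|\mathsf M\|\le C+o(1)$ and $\max|\mathsf H_{\mu\mu'}|=o(1)$. The matrix with entries $\mathsf H_{\mu\mu'}^2-1/N$ has operator norm $o(1)$.*

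*Proof.* The first two facts are standard. For the third, let $e_\mu=\xi^\mu/|\xi^\mu|$. Let $\mathsf Z$ have zero diagonal and off-diagonal entries $(e_\mu\cdot e_{\mu'})^2-1/N$.

On the sphere, the kernel $(e\cdot e')^2-1/N$ has trace less than one. It is a positive multiple of the projection onto the harmonics of degree two, a space of dimension of order $N^2$. Each term of $\mathbb E\,{\rm tr}\,\mathsf Z^4$ with four distinct indices is therefore $O(N^{-6})$. The other $O(N^3)$ terms are $O(N^{-4})$ by Hölder's inequality. Hence $\|\mathsf Z\|=o(1)$.

Off the diagonal, $\mathsf H_{\mu\mu'}^2=\mathsf M_{\mu\mu}\mathsf M_{\mu'\mu'}(\mathsf Z_{\mu\mu'}+1/N)$. The claim follows because $\mathsf M_{\mu\mu}\to1$ uniformly. ∎

The $|a_t^\mu|$ are dominated by the independent processes $C\int^t e^{-\gamma(t-s)}dK_s^\mu$. Consequently $\|a_t\|$, $|J_t|$ and $\|x_t\|$ are at most $C+o(1)$ if $\gamma>0$, and at most $C(1+t)+o(1)$ if $\gamma=0$.

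Let $d\tilde K=dK-dt/\alpha$. At finite $N$ we use the filtration that contains $\Xi$, $J_{\rm in}$ and $\tau_N$ from the start. For predictable $h_t\in\mathbb R^p$, the martingale $\int\langle h\,d\tilde K\rangle$ has predictable bracket $(\alpha p)^{-1}\int\|h\|^2dt$. If $\int\|h\|^2dt$ is bounded in probability, it follows that
$$\int\langle h_t\,dK_t\rangle=\frac1\alpha\int\langle h_t\rangle\,dt+o(1).\tag{2.3}$$

Now let $f$ be bounded and predictable, and let $m=\int_I f\,d\tilde K$ for a bounded interval $I$. Itô's formula reads $d\langle m\,\mathsf Mm\rangle=2\langle(\mathsf Mm_-)f\,d\tilde K\rangle+\langle{\rm diag}(\mathsf M)f^2dK\rangle$, and likewise with the identity in place of $\mathsf M$. By (2.3),
$$\|m\|^2=\frac1\alpha\int_I\|f_t\|^2dt+o(1),\qquad \langle m\,\mathsf Mm\rangle=\frac1\alpha\int_I\|f_t\|^2dt+o(1).\tag{2.4}$$
Also by (2.3), such an increment is orthogonal, up to $o(1)$, to any vector of bounded norm that is known at the start of $I$.

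## 3 Laws for the Distribution of Histories

### 3.1 The Observables

The *history* of example $\mu$ consists of $y^\mu$, the paths $x^\mu$ and $a^\mu$, and the increments of $K^\mu$. Let $\nu_N$ be the empirical distribution of the $p$ histories, and put
$$Q(t,s)=J_t\cdot J_s,\qquad R_t=J_t\cdot B,\qquad L_t=\langle F_t^2\rangle .$$
We call $(\nu_N,Q,R,\int_0^{\cdot}L)$ the *record* of the process. Histories carry the local Skorokhod topology, $\nu_N$ the weak topology, and the other entries that of locally uniform convergence.

A *limit record* is a limit in distribution along a subsequence. It may be random, since we do not assume self-averaging. For a limit record, $\langle\cdot\rangle$ is the average under $\nu$, and $L$ is the derivative of the last entry.

A limit record is *active* if $L$ has a positive essential infimum. We require this on every bounded interval in the early regime, and on the whole line in the late regime. Section 5.3 gives rules for which almost every limit record is active.

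### 3.2 The Laws before Closure

Separating the effect of an example on itself from the effect of the others gives
$$dx=-\gamma x\,dt+F\,dK+b\,dt+dM,\qquad b_t=\frac1\alpha\mathsf HF_t,\qquad dM=\mathsf H(F\,d\tilde K).\tag{3.1}$$
For the proofs we *extend* each history by the increments of $\int b\,dt$ and of $M$.

**Lemma 2.** *The extended records are tight. In the late regime the law of every limit is invariant under time shifts. Almost every active limit record has the following properties.*

*(a) $Q$ and $R$ are the inner products of a continuous curve $J_t$ and a unit vector $B$ that span a Hilbert space $\mathcal J$. The relations $VB=y$ and $VJ_t=x_t$ define an operator $V:\mathcal J\to L^2(\nu)$ of norm at most $C$. Also $a_t\in L^2(\nu)$.*

*(b) Under $\nu$, in the filtration of the extended histories, $K$ is a Poisson process of rate $1/\alpha$ and $dM=\sqrt L\,dW$ for a Brownian motion $W$. Equation (2.2) and the first equation of (3.1) hold, with $F_t=\eta\mathcal G[x_{t-},y]$. For almost all $t$ we have $L_t=\langle F_t^2\rangle$ and $\|b_t\|\le C$.*

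*(c) In integrated form, and for $t>s$,*
$$\begin{gathered}\dot R_t=-\gamma R_t+\langle yF_t\rangle,\qquad \partial_tQ(t,s)=-\gamma Q(t,s)+\langle x_sF_t\rangle,\\ \frac{d}{dt}Q(t,t)=-2\gamma Q(t,t)+2\langle x_tF_t\rangle+L_t .\end{gathered}\tag{3.2}$$

*(d) If $T\ge1$ and $L\ge c>0$ on $[0,T]$, then for every line $x=l(y)$ and every $w>0$,*
$$\int_0^T\nu\big(|x_t-l(y)|\le w\big)\,dt\le CTw.\tag{3.3}$$

*Proof.* We discard an event of vanishing probability, so that the bounds of Lemma 1 hold and, in the late regime, $e^{-\gamma\tau_N}|J_{\rm in}|\to0$.

For tightness of $\nu_N$ it suffices to consider the history of a uniformly chosen example. Its paths $a$ and $K$ have bounded jumps, which occur only at the rings of one Poisson clock. The path $\int b\,dt$ is tight because $\|b\|\le C$. The jumps of $M^\mu$ vanish uniformly. By Lemma 1 its bracket $\alpha^{-1}\int\sum_{\mu'}\mathsf H^2_{\mu\mu'}(F^{\mu'})^2dt$ equals $\int L\,dt+o(1)$ in mean square over $\mu$. Hence $M$ is tight with continuous limits, and by (3.1) so is $x-a$.

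The overlaps are tight because (2.4) gives $|J_t-J_s|^2\le C|t-s|+o(1)$ for $|t-s|\le1$. A fixed shift changes the law of $\tau_N$ by a vanishing amount in total variation, which proves shift invariance. The inequality $\|\Xi v\|\le C|v|$ passes to the limit by Fatou's lemma, as does the bound on $\|a_t\|$. This proves (a).

Next let $\phi$ be a bounded continuous function of the extended history before time $s$. Let $f$ be smooth with compact support, and write $f_t=f(M_t-M_s)$. Expand to second order the change of $\langle\phi f_t\rangle$ at each ring. The total remainder is $o(1)$, since $\max_{\mu'}\sum_\mu|\mathsf H_{\mu\mu'}|^3=o(1)$. By (2.3) the first-order terms cancel the compensating drift of $M$. By (2.3) and Lemma 1 the second-order terms give
$$\langle\phi\,(f_t-f_s)\rangle=\frac12\int_s^tL_r\langle\phi f''_r\rangle\,dr+o(1).$$
The corresponding identity for functions of $K$ follows directly from (2.3). Using countably many $\phi,f,s,t$, we obtain the asserted laws of $M$ and $K$ under almost every $\nu$. The bound on $b$ follows by lower semicontinuity.

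Under $\nu$, therefore, $x_t-l(y)$ is a semimartingale with continuous bracket $\int L\,dt$. Its finite-variation part has expected variation at most $CT$ on $[0,T]$. Tanaka's formula bounds its expected local time at every level by $CT$, and the occupation formula gives (3.3). The same argument applies on other bounded intervals.

Horizontal lines carry no mass, because $y$ is Gaussian. Thus $(x_{t-},y)$ avoids the cell boundaries at almost all times and, by compensation, at all rings. We may therefore pass to the limit in every expression involving $F$, which completes (b).

Finally, (2.1) and (2.3) give (3.2) at finite $N$ up to $o(1)$. The averages converge because $F$ is bounded and $x$ is bounded in mean square. ∎

### 3.3 The Closure Theorem

It remains to express the drift $b$ through the record. Let $\mathsf P_t$ be the orthogonal projection of $\mathcal J$ onto the closed span $\mathcal J_t$ of $B$ and the $J_s$ with $s\le t$. Let $\Pi_t$ be the orthogonal projection of $L^2(\nu)$ onto the closed span of the $a_s$ with $s\le t$. Define
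$$\beta_t=\Big(V\mathsf P_tV^*-\frac1\alpha\Pi_t\Big)F_t .\tag{3.4}$$

To see this concretely, keep only finitely many past times $s_i$. Put $\mathbf x=(y,x_{s_1},x_{s_2},\dots)$ and $\mathbf a=(a_{s_1},a_{s_2},\dots)$, and let $\mathbf Q$ be the Gram matrix of $(B,J_{s_1},J_{s_2},\dots)$. Then (3.4) is the average over a second, primed history of $\tilde{\mathcal A}F'_t$, where
$$\tilde{\mathcal A}=\mathbf x^\top\mathbf Q^{-1}\mathbf x'-\frac1\alpha\,\mathbf a^\top\langle\mathbf a\mathbf a^\top\rangle^{-1}\mathbf a' .\tag{3.5}$$
The full expression is the limit as the $s_i$ fill the past. Formula (3.5) takes the place of the replica Green's function of Coolen and Saad (1998). With the single time $t$, its first term is their Green's function for $\alpha=\infty$.

Let $\mathcal F_t$ be the completed filtration of the unextended histories. We say that an active record *solves the closed laws* if it has properties (a) and (c) of Lemma 2, if $L_t=\langle F_t^2\rangle$, and if under $\nu$
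$$\begin{aligned}da_t&=-\gamma a_t\,dt+F_t\,dK_t,\qquad F_t=\eta\,\mathcal G[x_{t-},y],\\ dx_t&=(\beta_t-\gamma x_t)\,dt+F_t\,dK_t+\sqrt{L_t}\,dW_t .\end{aligned}\tag{3.6}$$
Here $K$ is an $\mathcal F_t$-Poisson process of rate $1/\alpha$ and $W$ is an $\mathcal F_t$-Brownian motion. They are necessarily independent.

**Theorem 1.** *Let the inputs be Gaussian, let $\mathcal G$ be bounded and piecewise Lipschitz, and let $\alpha,\eta>0$ be arbitrary.*

*(i) In the late regime, for every $\gamma>0$, almost every active limit record solves the closed laws on the whole time axis. This applies in particular to any sequence of stationary states of (2.1).*

*(ii) In the early regime, for every $\gamma\ge0$, almost every active limit record solves the closed laws on $[0,\infty)$.*

The errors follow from the record. The generalization error is $\pi^{-1}\arccos(R_t/\sqrt{Q(t,t)})$. The training error, averaged over any time interval, converges to the corresponding average of $\nu(x_ty<0)$.

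## 4 Calculation of the Green's Function

Fix a subsequence along which the extended records converge in law. By Skorokhod's representation we may realize the systems on one probability space, so that the records converge almost surely.

All auxiliary parameters below are dyadic rationals. We therefore use only countably many statements that hold with probability tending to one. Along a further subsequence, each of them holds almost surely for all large $N$. This allows us to argue for one limit record at a time.

### 4.1 Information Carried by a Late State

Let $0<\epsilon<1$. In the late regime, let $Y$ be the vector $a_0$ with each component rounded to the nearest multiple of $\epsilon$. Let $\pi$ be the product probability on $(\epsilon\mathbb Z)^p$ whose factors give mass $1/2$ to zero and mass proportional to $e^{-|v|}$ to the other points $v$. Put
$$\mathcal I(\epsilon)=\limsup_{N\to\infty}\frac1N\log^+\frac{\mathbb P(Y\,|\,\Xi)}{\pi(Y)},\tag{4.1}$$
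where $\mathbb P(Y|\Xi)$ is the conditional probability of the observed value of $Y$. In the early regime $a_0=0$, and we take $Y=0$, $\pi=\delta_0$ and $\mathcal I=0$.

Counting digits gives $\mathcal I(\epsilon)\le\alpha\log(1/\epsilon)+C$. The next lemma shows that almost all of these digits are produced by the clocks.

**Lemma 3.** *For almost every active late record, $\mathcal I(\epsilon)/\log(1/\epsilon)\to0$ as $\epsilon\to0$.*

*Proof.* If $Y^\mu\ne0$ then $|a_0^\mu|\ge\epsilon/2$. Since also $\|a_0\|\le C+o(1)$,
$$\limsup_N\,-\frac1p\log\pi(Y)\le\nu(a_0\ne0)\log\frac1\epsilon+C.\tag{4.2}$$
We shall prove a matching lower bound on $-\log\mathbb P(Y|\Xi)$.

*Step 1: a fixed target is hard to hit.* Define the predictable process
$$A_t=e^{\gamma t}(a_{t-}+F_t),\qquad t\le0 .$$
If the last non-zero update of an example before time $0$ occurs at time $t$, then $a_0=A_t$ for that example.

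Fix $\vartheta\in(0,1)$, and divide $(-S,0]$ into intervals of length $h\le1$. For a target $z\in(\epsilon\mathbb Z)^p$, say that $\mu$ is on target at time $t$ if $|A^\mu_t-z^\mu|\le\epsilon$. Count a ring of $\mu$ if $\mu$ is then on target and has so far spent a time at most $\epsilon^{1-\vartheta}$ on target in the current interval. Let $n(z)$ be the total count.

The compensator of $n(z)$ is at most $NS\epsilon^{1-\vartheta}/h$. The exponential supermartingale of a counting process thus gives
$$\mathbb E[\Psi(z)\,|\,\Xi]\le1,\qquad \Psi(z)=\epsilon^{-(1-\vartheta)n(z)}e^{-NS/h}.$$
Hence
$$\mathbb E\big[\mathbb P(Y|\Xi)\Psi(Y)\big]\le\mathbb E\sum_z\mathbb P(z|\Xi)\Psi(z)\le1 .$$
By Markov's inequality, with probability tending to one,
$$-\log\mathbb P(Y|\Xi)\ge(1-\vartheta)\,n(Y)\log\frac1\epsilon-\frac{NS}h-\log N.\tag{4.3}$$

*Step 2: the true target is hit often.* For $t$ in one of the intervals $I=(u,u+h]$, let $\omega(t)$ be the Lebesgue measure of the set of $t'\in(u,t)$ with $|A_{t'}-A_t|\le2\epsilon$. Let $O$ be the set of histories for which, in some interval, the first ring $t$ satisfies
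$$|A_t-a_0|<\epsilon/2,\qquad \omega(t)<\epsilon^{1-\vartheta}.$$
Every example with a history in $O$ contributes to $n(Y)$.

By the proof of Lemma 2, almost every history avoids the discontinuities of $\mathcal G$ at its rings and at almost all other times. It also has no ring at an endpoint of an interval. At such a history $A_t-a_0$ is continuous and $\omega(t)$ is upper semicontinuous, as functionals of the history, where $t$ is the first ring in an interval. So $\nu$-almost every point of $O$ is interior, and
$$\liminf_N n(Y)/p\ge\nu(O).\tag{4.4}$$

Under $\nu$ we have $a_0=\int_{-\infty}^0e^{\gamma t}F\,dK$. If $a_0\ne0$, there is therefore a last ring $t\le0$ with $F_t\neq0$, and $A_t=a_0$. As $S\to\infty$ and $h\to0$, the probability that this ring precedes $-S$ or is not the first in its interval tends to zero.

It now suffices to prove that, for each fixed $I$,
$$\nu\big(\text{the first ring }t\in I\text{ has }F_t\ne0\text{ and }\omega(t)\ge\epsilon^{1-\vartheta}\big)\to0\qquad(\epsilon\to0).\tag{4.5}$$
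Indeed, $\liminf_{\epsilon\to0}\nu(O)$ is then at least $\nu(a_0\ne0)$, up to an error that vanishes as $S\to\infty$ and $h\to0$. Equations (4.2)–(4.4) then prove the lemma on letting $\vartheta\to0$.

*Step 3: proof of (4.5).* Up to the first ring in $I$, the quantity $e^{\gamma t}a_{t-}$ is constant, and $x_{t-}$ equals the continuous process $\bar x_t=x_t-\int_u^tF\,dK$. Put $\bar F_t=\eta\mathcal G[\bar x_t,y]$, and define $\bar\omega$ like $\omega$ with $e^{\gamma t}\bar F_t$ in place of $A_t$. By compensation, the probability in (4.5) is at most
$$\frac1\alpha\int_I\nu\big(\bar F_t\ne0,\ \bar\omega(t)\ge\epsilon^{1-\vartheta}\big)\,dt.\tag{4.6}$$

A Brownian motion plus an adapted drift that is almost surely square integrable has a law absolutely continuous with respect to Wiener measure (Liptser and Shiryaev 2001, chapter 7). For the given record, $L$ is a deterministic function bounded above and below. So it is enough to show that (4.6) tends to zero when $\bar x_t=x_u+\int_u^t\sqrt L\,dW$. It is also enough to treat $|\bar F_t|\ge\kappa$ for each fixed $\kappa>0$. In the rest of this step, constants may depend on $\kappa$ and $S$.

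Fix $t'\in I$ and condition on the past up to $t'$. We estimate the expected measure of the times $t\in I$ with $t>t'$ at which
$$|\bar F_t|\ge\kappa,\qquad |e^{\gamma t}\bar F_t-e^{\gamma t'}\bar F_{t'}|\le2\epsilon .$$
Integrate first over $t$ at a fixed value $v$ of $\bar x_t-\bar x_{t'}$. Then $\bar F_t$ is a fixed number. Because $\gamma>0$, the two conditions confine $t$ to a set of length at most $C\epsilon$.

The Gaussian density of $v$ is at most $C|v|^{-1}e^{-v^2/C}$, uniformly in $t$. The values $|v|\ge\epsilon$ therefore contribute at most $C\epsilon\log(2/\epsilon)$. The values $|v|<\epsilon$ contribute at most $C\epsilon\int(t-t')^{-1/2}dt\le C\epsilon$.

We integrate over $t'$ and apply Markov's inequality. The part of (4.6) with $|\bar F_t|\ge\kappa$ is at most $C\epsilon^{\vartheta}\log(2/\epsilon)$, which tends to zero. ∎

### 4.2 A Shadow Process

We next approximate the dynamics by a process that uses $\Xi$ only through finitely many matrix–vector products. Fix an integer $T\ge1$ and a step $\delta=2^{-n}\le\epsilon^2$. Put $t_k=k\delta$ and $I_k=(t_k,t_{k+1}]$.

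Let $z$ be a point in the support of $\pi$, and let $\sigma$ assign a symbol in $\{0,1,\dots,q\}$ to each ring in $(0,T]$. The *shadow* determined by $(z,\sigma)$ starts from $\hat a_0=z$. Its initial weights are $\hat J_0=\Xi^\top z/N$ in the late regime and $\hat J_0=J_{\rm in}$ in the early regime. It evolves by
$$\begin{gathered}\hat x_k=\Xi\hat J_k,\qquad \hat d_k=\int_{I_k}e^{-\gamma(t_{k+1}-t)}\hat F_t\,dK_t,\\ \hat a_{k+1}=e^{-\gamma\delta}\hat a_k+\hat d_k,\qquad \hat J_{k+1}=e^{-\gamma\delta}\hat J_k+\Xi^\top\hat d_k/N .\end{gathered}\tag{4.7}$$
At a ring of $\mu$ in $I_k$ with symbol $j$ we set $\hat F^\mu_t=\eta\mathcal G_j[\hat x^\mu_k,y^\mu]$, where $\mathcal G_0=\mathcal G$. The true process obeys (4.7) with $F$ in place of $\hat F$, and we call its increments $d_k$.

The *matched* shadow has $z=Y$. Its symbol is $0$ when $(x^\mu_{t-},y^\mu)$ and $(\hat x^\mu_k,y^\mu)$ lie in the same cell, and is otherwise the index of the cell of the former point. This prescription defines a predictable $\hat F_t$ at all times, and $|F_t-\hat F_t|\le C|x_{t-}-\hat x_k|$ on $I_k$.

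At finite $N$, let $\mathsf P_k$ project onto the span of $B,J_{t_0},\dots,J_{t_k}$, and let $\Pi_k$ project onto the span of $a_{t_0},\dots,a_{t_k}$. Define
$$\mathsf D_k=\frac1N\Xi(1-\mathsf P_k)\Xi^\top-(1-\Pi_k).\tag{4.8}$$
Hats denote the same objects for a shadow. The operator $\mathsf D_k$ measures the failure of closure, because
$$\frac1\alpha\mathsf D_kF_t=b_t-\beta_t^{(\delta)}\qquad(t\in I_k).\tag{4.9}$$
Here $\beta_t^{(\delta)}$ is the drift obtained from (3.5) with the times $t_0,\dots,t_k$. In the early regime the zero vector $a_0$ is omitted from all such lists.

**Lemma 4.** *Suppose that the limit record is active, with $L\ge c$ on $[0,T]$, and also on $[-1,0]$ in the late regime. There is a constant $C_0$ with the following property. If $\rho=\epsilon e^{C_0T}\le1/2$ and $\delta$ is small, then for large $N$ the matched shadow satisfies*
$$\|a_{t_k}-\hat a_k\|+\|x_{t_k}-\hat x_k\|+\|x_t-\hat x_k\|+\|F_t-\hat F_t\|+\|\mathsf D_k-\hat{\mathsf D}_k\|\le\rho$$
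*for all $t\in I_k\subset(0,T]$. It has at most $CNT\rho^{2/3}$ non-zero symbols. The Gram matrices that enter $\beta^{(\delta)}$ have invertible limits.*

*Proof.* Put $\Delta_k=a_{t_k}-\hat a_k$. By (2.4), $\|x_t-\hat x_k\|\le C\|\Delta_k\|+C\sqrt\delta+o(1)$ on $[t_k,t_{k+1}]$. By (2.3) and (2.4),
$$\begin{aligned}\|\Delta_{k+1}\|^2&\le(1+\delta)\|\Delta_k\|^2+C\int_{I_k}\|F_t-\hat F_t\|^2dt+o(1)\\&\le(1+C\delta)\|\Delta_k\|^2+C\delta^2+o(1).\end{aligned}$$
Since $\|\Delta_0\|\le\epsilon$ and $\delta\le\epsilon^2$, the first four differences are at most $\epsilon e^{CT}$.

For the projections we need lower bounds on Gram matrices. We first show that $\langle a_0^2\rangle$ and $Q(0,0)-R_0^2$ are at least $1/C$ in the late regime. By Lemma 2, each of $v_t=\langle a_t^2\rangle$ and $v_t=Q(t,t)-R_t^2$ obeys $\dot v\ge L/C-2\gamma v-C\sqrt v$. Hence $\dot v\ge1/C-Cv$ on $[-1,0]$, which gives the claim. In the early regime the required bound is the assumption $Q_0>R_0^2$.

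Let $U$ be the matrix with columns $a_0,d_0/\sqrt\delta,\dots,d_{k-1}/\sqrt\delta$. Its range is that of $\Pi_k$. Take a unit coefficient vector $(w_*,w_0,\dots,w_{k-1})$, and form the partial sums
$$s_j=w_*a_0+\sum_{i<j}w_id_i/\sqrt\delta .$$
For small $\delta$, (2.4) gives $\|d_j\|^2\ge\delta/C$. Equation (2.3) gives $|\langle s_jd_j\rangle|\le C\delta\|s_j\|+o(1)$. This holds uniformly in the coefficients, because there are only finitely many columns. Therefore
$$\begin{aligned}\|s_{j+1}\|^2&\ge\|s_j\|^2-C\sqrt\delta\,|w_j|\,\|s_j\|+w_j^2/C-o(1)\\&\ge(1-C\delta)\|s_j\|^2+w_j^2/C-o(1),\end{aligned}$$
with a larger constant in the second line. So the least singular value of $U$ is at least $e^{-CT}$.

We bound $U-\hat U$ by splitting each $d_j-\hat d_j$ into its martingale part and its compensator. The martingale parts are asymptotically orthogonal, and (2.4) bounds their norms by $\sqrt\delta\,\epsilon e^{CT}$. The compensators have norms at most $\delta\epsilon e^{CT}$, and we sum them by Cauchy–Schwarz. The result is $\|U-\hat U\|\le\epsilon e^{CT}$.

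If $U$ has least singular value $\varsigma$ and $\|U-\hat U\|\le\varsigma/2$, the projections onto the two ranges differ by at most $3\|U-\hat U\|/\varsigma$. For large $C_0$ this applies, and gives $\|\Pi_k-\hat\Pi_k\|\le\epsilon e^{CT}$.

The same argument works for $\mathsf P_k$, with columns $B$, $J_0$ and $\Xi^\top d_j/(N\sqrt\delta)$. One uses the identities
$$|\Xi^\top d/N|^2=\alpha\langle d\,\mathsf Md\rangle,\qquad s\cdot\Xi^\top d/N=\alpha\langle(\Xi s)\,d\rangle .$$
This proves the bound on $\mathsf D_k-\hat{\mathsf D}_k$, and also the invertibility.

Finally, a non-zero symbol requires that $|x^\mu_{t-}-\hat x^\mu_k|>\rho^{2/3}$, or that $|x^\mu_{t-}-l(y^\mu)|\le\rho^{2/3}$ for one of the boundary lines. By Chebyshev's inequality the first alternative concerns a fraction at most $\rho^{2/3}$ of the examples. The second is controlled by (3.3). Equation (2.3) converts these fractions into the stated number of rings. ∎

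### 4.3 Average over Training Sets

A *test* is a functional of the form
$$\phi_t=\phi\big(y,\ (x_{t-r},\,a_{t-r},\,K_t-K_{t-r})_{r}\big).$$
Here $r$ runs over finitely many dyadic lags in $[0,r_\phi]$, and $\phi$ is Lipschitz with $|\phi|\le1$. We fix a countable family of tests that separates finite signed measures for every choice of lags.

Let $\theta$ be a dyadic step function on $[0,T]$ with values in $\{0,\pm1\}$ that vanishes on $[0,r_\phi]$. For small $\delta$ it takes a constant value $\theta_k$ on $I_k$, and all lags are multiples of $\delta$. Let $\hat\phi_k$ be the test evaluated on a shadow at time $t_k$, and put
$$\Sigma(z,\sigma)=\sum_k\theta_k\langle\hat\phi_k\,\hat{\mathsf D}_k\hat d_k\rangle .$$
Given the clocks, let $\pi'$ be the product probability on lists $\sigma$ that gives weight $1-\rho$ to the symbol $0$ and weight $\rho/q$ to each other symbol.

**Lemma 5.** *Let $0<\lambda\le1$ and let $\delta$ be small. With probability tending to one, simultaneously for all $\sigma$,*
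$$\lambda N\,\Sigma(Y,\sigma)\le\log\frac{\mathbb P(Y|\Xi)}{\pi(Y)\,\pi'(\sigma)}+C\lambda^2NT+\log N .\tag{4.10}$$

*Proof.* Condition on the clocks in $(0,T]$, which are independent of $(\Xi,Y)$. With probability tending to one, $\|K_{t_{k+1}}-K_{t_k}\|^2\le C\delta$ for all $k$. On this event $\|\hat d_k\|^2\le C\delta$ for every shadow.

We use the Gaussian conditioning lemma (Bolthausen 2014, Bayati and Montanari 2011). Suppose that a standard Gaussian matrix is multiplied successively, from the left or the right, by vectors that are functions of the earlier products. Given all these products, its compression to the orthogonal complements of the vectors used is distributed as the same compression of an independent copy.

Fix a deterministic pair $(z,\sigma)$. Let $\mathcal A_k$ be generated by $\Xi B$ and by the products $\Xi^\top\hat a_j$ and $\Xi\hat J_j$ with $j\le k$. The vectors $\hat\phi_k$ and $\hat d_k$ are $\mathcal A_k$-measurable, and the $k$th term of $\Sigma$ is $\mathcal A_{k+1}$-measurable.

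Each $\Xi^\top\hat a_j$ with $j\le k$ lies in the range of $\hat{\mathsf P}_k$, so $\hat\Pi_k\Xi(1-\hat{\mathsf P}_k)=0$. Given $\mathcal A_k$, the matrix $\Xi(1-\hat{\mathsf P}_k)$ is therefore distributed as $(1-\hat\Pi_k)\Xi'(1-\hat{\mathsf P}_k)$, with $\Xi'$ an independent copy. It follows that, in conditional law,
$$N\langle\hat\phi_k\,\hat{\mathsf D}_k\hat d_k\rangle=\sum_{i=1}^{N'}g_ig_i'-N\,\mathbb E[g_1g_1'],\qquad N-k-2\le N'\le N .$$
The $(g_i,g_i')$ are independent centred Gaussian pairs. Their variances are at most $1$ and $C\delta$, and their covariance is $\langle\hat\phi_k(1-\hat\Pi_k)\hat d_k\rangle$.

For small $\delta$ we have $\log\mathbb E\exp[\pm\lambda(gg'-\mathbb Egg')]\le C\lambda^2\delta$. Iterating over $k$ gives
$$\mathbb E\,e^{\lambda N\Sigma(z,\sigma)}\le C_{T,\delta}\,e^{C\lambda^2NT},$$
uniformly in $(z,\sigma)$. We now allow $z$ to depend on the training set:
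$$\mathbb E\Big[\frac{\pi(Y)}{\mathbb P(Y|\Xi)}\sum_\sigma\pi'(\sigma)e^{\lambda N\Sigma(Y,\sigma)}\Big]\le\sum_{z,\sigma}\pi(z)\pi'(\sigma)\,\mathbb E\,e^{\lambda N\Sigma(z,\sigma)}\le C_{T,\delta}\,e^{C\lambda^2NT}.$$
Markov's inequality yields (4.10). ∎

### 4.4 Proof of the Closure Theorem

Let $\beta^s_t$ be defined by (3.4) using only the times in $[s,t]$. We apply (4.10) to the matched shadow, under the hypotheses of Lemma 4.

There are $N(T+o(1))$ rings, of which at most $CNT\rho^{2/3}$ carry a non-zero symbol. Hence $-\log\pi'(\sigma)\le CNT\sqrt\rho$.

The vector $\hat{\mathsf D}_k\hat\phi_k$ has bounded norm and is known at time $t_k$ in the true process. Since $\hat{\mathsf D}_k$ is symmetric, (2.3) lets us replace $dK$ by $dt/\alpha$ inside $\hat d_k$. By Lemma 4, removing the hats then changes $\Sigma$ by at most $C_\phi T\rho$. With (4.9) we find
$$\limsup_N\sum_k\theta_k\int_{I_k}e^{-\gamma(t_{k+1}-t)}\big\langle\phi_{t_k}(b_t-\beta^{(\delta)}_t)\big\rangle dt\le\frac{\mathcal I(\epsilon)+CT\sqrt\rho}{\lambda}+C\lambda T+C_\phi T\rho .$$

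The sum on the left converges to the same expression for the limit record. Indeed, it involves finitely many uniformly integrable averages, and the inverses of Gram matrices with invertible limits.

Now let $\delta\to0$. The curves $J_t$ and $a_t$ are continuous in $\mathcal J$ and $L^2(\nu)$, so $\beta^{(\delta)}_t\to\beta^0_t$ boundedly in $L^2(\nu)$. Also $\phi_{t_k}\to\phi_t$, where $k$ is determined by $t\in I_k$. Taking the supremum over $\theta$ gives
$$\frac1T\int_{r_\phi}^T\big|\langle\phi_t(b_t-\beta^0_t)\rangle\big|\,dt\le\frac{\mathcal I(\epsilon)}{\lambda T}+\frac{C\sqrt\rho}{\lambda}+C\lambda+C_\phi\rho,\qquad\rho=\epsilon e^{C_0T}.\tag{4.11}$$

*Early regime.* Here $\mathcal I=0$ and $\beta^0=\beta$. Letting $\epsilon\to0$ and then $\lambda\to0$ shows that the left side of (4.11) vanishes.

*Late regime.* Let $E_c$ be the shift-invariant event that $L\ge c$ almost everywhere. Choose $\epsilon=2^{-mT}$, with an integer $m>C_0/\log2$. As $T\to\infty$ we have $\rho\to0$, and Lemma 3 gives $\mathcal I(\epsilon)/T\to0$. Since $\lambda$ is arbitrary, the left side of (4.11) tends to zero almost surely on $E_c$.

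Define
$$Z(u)=\mathbb E\Big[1_{E_c}\int_0^1\big|\langle\phi_t(b_t-\beta_t^{-u})\rangle\big|\,dt\Big].$$
By shift invariance this equals the corresponding expression with $\beta^0_t$ and the integral over $[u,u+1]$. Bounded convergence therefore shows that the Cesàro means of $Z(1),Z(2),\dots$ tend to zero.

The projections increase with $u$, so $\beta_t^{-u}\to\beta_t$ in $L^2(\nu)$. Thus $Z(u)$ converges to the same expression with $\beta_t$, and this limit must be zero. Shift invariance extends the conclusion to all times. Letting $c\to0$ covers all active records.

In both regimes we have shown that $\langle\phi_t(b_t-\beta_t)\rangle=0$ for almost all $t$ and all tests. Since $\beta_t$ is $\mathcal F_t$-measurable, it is the conditional expectation of $b_t$ given $\mathcal F_t$. The increments of $M+\int(b-\beta)\,dt$ are $\mathcal F_t$-adapted by (3.1). They therefore form a continuous $\mathcal F_t$-martingale with bracket $\int L\,dt$. Lévy's characterization gives (3.6), and Theorem 1 is proved. ∎

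## 5 Consequences and Tests

### 5.1 The Closed Laws are Deterministic

**Theorem 2.** *Two active solutions of the closed laws whose records agree up to some time agree at all later times.*

*Proof.* Call that time $0$, and work on a bounded interval after it. In each solution take $\int_0^tL$ as the new time variable, and put $\ell=1/L$. Then $K$ has rate $\ell/\alpha$ and
$$dx=\ell(\beta-\gamma x)\,dt+F\,dK+dW .$$
Let $\nu_1,\nu_2$ be the two laws of the common past together with the subsequent $(x,K)$. Let $\nu_*$ be the law with the same past, clock rate $1/\alpha$ and no drift.

We first introduce coordinates on $\mathcal J_t$. For $j\in\mathcal J_0$ and a step function $k$, put
$$\zeta_t=j+\int_0^tk\,(dJ+\gamma\ell J\,dr),\qquad\psi_t=V\zeta_t=Vj+\int_0^tk\,(dx+\gamma\ell x\,dr).$$
The overlap equations (3.2) give
$$|\zeta_t|^2=|j|^2+\int_0^t\big(2k\ell\langle\psi F\rangle+k^2\big)\,dr.\tag{5.1}$$
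Since $\|\psi\|\le C|\zeta|$, the first term of the integrand is at most $k^2/2+C|\zeta|^2$ in absolute value. Gronwall's inequality shows that $|\zeta_t|^2$ is comparable to $|j|^2+\int k^2$ from above and below. So $(j,k)\mapsto\zeta_t$ extends to an isomorphism
$$\mathcal J_0\oplus L^2[0,t]\ \cong\ \mathcal J_t.\tag{5.2}$$

Let $\Gamma$ be the operator of the quadratic form (5.1), and let $f$ represent the functional $(j,k)\mapsto\langle\psi_tF_t\rangle$. Then $V\mathsf P_tV^*F_t$ is $\psi_t$ evaluated at $(j,k)=\Gamma^{-1}f$.

The term $\Pi_tF_t$ has the same description. For it we use $\psi_t=j+\int_0^tkF\,dK$, with $j$ in the range of $\Pi_0$. Its squared norm obeys (5.1) with the integral divided by $\alpha$.

The functionals $\psi_t$ of either solution have $L^2$ norm at most $C|(j,k)|$ under each of $\nu_1,\nu_2,\nu_*$. Both drifts are therefore square integrable under all three laws. By Girsanov's theorem the laws are equivalent, and the relative entropy $H(t)$ of $\nu_1$ with respect to $\nu_2$ up to time $t$ is finite and satisfies
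$$H(t)\le C\int_0^t\Big(\big\langle|\ell_1(\beta_1-\gamma x)-\ell_2(\beta_2-\gamma x)|^2\big\rangle_1+|\ell_1-\ell_2|^2\Big)dr .$$
Here the subscripts label the two solutions.

For any functional $\chi$ of the history up to time $t$, the bound of Hellinger distance by relative entropy gives
$$|\langle\chi\rangle_1-\langle\chi\rangle_2|\le\sqrt{H(t)}\,\big(\langle\chi^2\rangle_1^{1/2}+\langle\chi^2\rangle_2^{1/2}\big).$$
Taking $\chi=F^2$ shows that $|\ell_1-\ell_2|\le C\sqrt H$. The two versions of $\psi$ then differ by at most $C\sqrt H\,|(j,k)|$ in $L^2$. Taking $\chi=\psi F$ shows that the two versions of $\Gamma$ and of $f$ differ by at most $C\sqrt H$ in norm.

Since $\Gamma^{-1}$ is bounded, we obtain $H(t)\le C\int_0^tH$. Hence $H=0$ and $\ell_1=\ell_2$. Equations (2.2) and (3.2) then determine the rest of the record. ∎

In the early regime the initial law of $(x,y)$ is a specified Gaussian. If almost all limit records are active, the record therefore converges in probability to a unique solution. In the late regime, any randomness of an active limit record is already present in its arbitrarily remote past.

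### 5.2 Frozen and Fluctuating Fields

For a solution on the whole time axis, let $\bar J_t$ be the projection of $J_t$ onto $\bigcap_s\mathcal J_s$. We call $m_t=V\bar J_t$ the *frozen field*. It includes the term $R_ty$ and is measurable with respect to the remote past $\bigcap_s\mathcal F_s$. Put
$$\tilde Q(t,t')=Q(t,t')-\bar J_t\cdot\bar J_{t'} .$$

**Theorem 3.** *For every active solution of the closed laws on $\mathbb R$, and hence for almost every active late record, there is a kernel $g$, the same for all histories, such that*
$$x_t=m_t+z_t+\int_{-\infty}^tg(t,r)\Big(F_r\,dK_r-\frac1\alpha\Pi_rF_r\,dr\Big).\tag{5.3}$$
*The process $z$ is centred Gaussian with covariance $\tilde Q$, and $\tilde Q(t,t)>0$. The process $z$, the clock and the remote past are independent. The last term of (5.3) has second-moment kernel exactly $\tilde Q/\alpha$.*

*Proof.* We use the innovations method (Kailath 1968). Define
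$$d\jmath=dJ+\gamma J\,dt-\mathsf P_tV^*F_t\,dt,\qquad d\iota=F\,dK-\alpha^{-1}\Pi_tF_t\,dt .$$
By (3.2), the increments of $\jmath$ after time $t$ are orthogonal to $\mathcal J_t$, and $|d\jmath|^2=L\,dt$. Likewise $\iota$ has orthogonal increments in $L^2(\nu)$, with $\|d\iota\|^2=L\,dt/\alpha$. The closed law (3.6) says precisely that
$$V\,d\jmath=d\iota+\sqrt L\,dW.\tag{5.4}$$

Use the coordinates (5.2) on an interval $[s,t]$. We may keep the original time variable, since $L$ is bounded above and below. The vector $\mathsf P_rV^*F_r$ has an $L^2$ coordinate $\chi(r,\cdot)$ of bounded norm, supported on $[s,r]$. The $L^2$ coordinate of $\int_s^tk\,d\jmath$ is thus
$$k(u)-\int_u^tk(r)\chi(r,u)\,dr .$$
The identity minus a Hilbert–Schmidt Volterra operator is invertible. Therefore $\mathcal J_t$ is the orthogonal sum of $\mathcal J_s$ and the space of these integrals.

Letting $s\to-\infty$ gives $J_t=\bar J_t+\int_{-\infty}^tg(t,r)\,d\jmath_r$, and so $\tilde Q(t,t')=\int g(t,r)g(t',r)L_r\,dr$. Applying $V$ and using (5.4) gives (5.3), with $z_t=\int_{-\infty}^tg(t,r)\sqrt{L_r}\,dW_r$. The statements about second moments and independence follow. Finally, $J_t$ has a non-zero $L^2$ coordinate, so it does not lie in $\mathcal J_s$ for $s<t$. Hence $\tilde Q(t,t)>0$. ∎

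Heimel and Coolen (2001) proposed describing the stationary field as a persistent part plus a Gaussian fluctuation. Theorem 3 gives an exact decomposition of this kind. It contains a further fluctuating term, in general correlated with $z$, whose mean square is always $1/\alpha$ times that of $z$.

### 5.3 Rules that Remain Active

Suppose that $|\mathcal G|$ is bounded below on bounded sets. The bounds on $\|x_t\|$ and $\|y\|$ place at least half of the examples in a fixed bounded set, so almost every limit record is active. With ${\rm sgn}\,0=1$, this covers
$$\mathcal G={\rm sgn}\,y,\qquad \mathcal G={\rm sgn}(y-x),\qquad\mathcal G=\frac{{\rm sgn}\,y}{1+e^{x\,{\rm sgn}\,y}},\qquad\mathcal G=\frac{{\rm sgn}\,y-\tanh x}{\cosh^2x}.$$
The second rule is discontinuous in $x$. The fourth is gradient descent on a non-convex squared error. For these rules Theorems 1(i) and 3 apply to almost every late limit record, for all $\alpha,\eta,\gamma>0$.

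Consider next the Perceptron rule with margin $\kappa$, namely $\mathcal G={\rm sgn}(y)\,1\{x\,{\rm sgn}\,y<\kappa\}$. For $\kappa=0$, $L$ is $\eta^2$ times the training error, so activity means that this error stays bounded away from zero.

For $\kappa>0$, late records are active once $\alpha$ exceeds some $\alpha_0(\kappa,\eta,\gamma)$. To see this, note that $xF\le\eta\kappa$. The finite-$N$ form of (3.2) then gives $Q(t,t)\le(2\eta\kappa+\eta^2)/2\gamma$ in every late limit. The slabs $\{\xi:|J\cdot\xi|<\kappa\}$ have VC dimension $O(N)$. With probability tending to one, their empirical frequencies are therefore uniformly within $O(\alpha^{-1/2})$ of their Gaussian probabilities. Those probabilities are bounded below when $|J|$ is bounded, and $|F|=\eta$ on the slab.

### 5.4 Test on Hebbian Learning

For $\mathcal G={\rm sgn}\,y$ and $\gamma=0$, the early solution is known exactly (Rae et al 1999). Coolen and Saad (1998) found that their equations miss its field distribution. We verify that (3.6) reproduces it.

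Try $x_t=R_ty+a_t+z_t$, with $R_t=R_0+\eta t\sqrt{2/\pi}$ and $a_t=\eta\,{\rm sgn}(y)K_t$. Let $z$ be an independent centred Gaussian process with covariance
$$Q(t,s)-R_tR_s=Q_0-R_0^2+\eta^2\min(t,s)+\eta^2ts/\alpha .$$
These choices satisfy (3.2) and property (a) of Lemma 2. For $s\le t$ we have $\langle a_sF\rangle=\eta^2s/\alpha$ and $\langle a_sa_t\rangle=\eta^2s(\alpha+t)/\alpha^2$. With $J^\perp_t=J_t-R_tB$, the two projections are therefore
$$\Pi_tF=\frac{\alpha a_t}{\alpha+t},\qquad \mathsf P_tV^*F=\dot R\,B+\frac{J_t^\perp-J_0^\perp}{\alpha+t}.$$
The terms in $a_t$ cancel in (3.4), and (3.6) reduces to
$$dz_t=\frac{z_t-z_0}{\alpha+t}\,dt+\eta\,dW_t .$$
The solution has the assumed covariance. By Theorem 2 we have found the only solution. Its Gaussian-plus-Poisson field distribution is the exact one.

## 6 Discussion

For single-layer on-line learning with Gaussian inputs, positive weight decay and a bounded piecewise Lipschitz rule, we have shown that closed deterministic laws hold at typical times on every long time scale, as long as the record is active. The Green's function is the difference of two linear regressions on the past. The proof does not require the microscopic dynamics to be stable or to mix. It requires only that a late state carry little information about the training set in its fine digits, and the random timing of the presentations guarantees this. Several questions remain open.

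*(i) Selection of the frozen field.* Theorem 3 describes the fluctuations about the frozen field but does not give its law. We have not proved that the late record is unique or self-averaging. Uniqueness should not be expected in general, since a non-convex rule may have several attractors and our initial weights may depend on the data.

*(ii) Inactive records and zero decay.* Lemmas 3 and 4 use the lower bound on $L$, and the late regime uses $\gamma>0$. The final approach of the Perceptron rule to zero training error is therefore not covered.

*(iii) Exceptional times.* Outside stationary states, Theorem 1(i) concerns a typical time in a long window. It makes no claim about rare moments, such as a transition between two metastable states.

*(iv) Other inputs and architectures.* Section 4.3 relies on Gaussian inputs, so the binary inputs of Coolen and Saad would need a further argument. So would unbounded rules such as the AdaTron. Several hidden units would require a vector version of Lemma 3.
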